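\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{times}

\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\S{\mathcal{S}}
\def\C{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Per-Flow Service Curve for GPS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Burchard and Liebeherr determined the best-possible strict service curve
of a flow under Generalized Processor Sharing (GPS) when the competing
flows have concave arrival envelopes and the link capacity has a convex
lower bound. Their proof rests on an induction over feasible subsets of
flows and a reduction to affine curves. We give a short, self-contained
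proof of the same theorem that needs neither. It extends the given time
interval into the past, so that the departures of each flow can be
bounded separately. As in the original result, the capacity may vary
with time and the link may be overloaded.
\end{abstract}

%%%%%%%%
\section{Introduction}
\label{sec:intro}

Generalized Processor Sharing (GPS) \cite{ParGal93} is the fluid model
against which fair packet schedulers, such as Weighted Fair Queueing
\cite{DKS89}, are measured. It serves the backlogged flows at a link in
proportion to their weights, and passes on to them any capacity that the
other flows leave unused. The service that can be promised to one flow
therefore depends on what is known about the traffic of its competitors.

Such a promise takes the form of a strict service curve, that is, a
lower bound on the departures of a flow while it is backlogged. Parekh
and Gallager \cite{ParGal93} analyzed a stable constant-rate link with
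affine arrival envelopes. Burchard and Liebeherr \cite{BL18} allowed
concave envelopes $\E_j$, a variable capacity with a convex lower bound
$\C$, and arbitrary load. For a set $\N$ of flows with weights $\phi_j$,
they showed that the best-possible strict service curve of flow $i$ is
\begin{align}
\label{eq:leftover}
\S_i(t):=\max_{M\subseteq\N\setminus\{i\}}
\frac{\phi_i}{\sum_{j\notin M}\phi_j}
\Bigl(\C(t)-\sum_{j\in M}\E_j(t)\Bigr)\,.
\end{align}

The guarantee would be immediate if the $\E_j$ were envelopes for the
departures. The difficulty is that a competing flow can carry a backlog
into a time interval, and then transmit more than its arrival envelope
allows. In \cite{BL18}, this backlog is controlled jointly for
\emph{feasible subsets} of flows, which generalize the feasible orderings
of \cite{ParGal93}. An induction over these subsets gives a departure
bound, which leads to backlog and output bounds. These settle the case
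of affine curves, and the general case follows by taking tangent lines.
The problem is also treated by Bouillard, Boyer, and Le Corronc
\cite{BBC18}. Bouillard \cite{Bou21} extended the formula, again for
concave envelopes and convex service, to schedulers that approximate GPS,
with correction terms computed by an induction over sets of
flows.\footnote{Our description of \cite{BBC18,Bou21} follows the
accounts in \cite{CNS22,TLB21}. We have made a step-by-step comparison
only with the proof in \cite{BL18}.}
For Deficit Round-Robin, Tabatabaee and Le Boudec \cite{TLB21} handle
curves of general shape by alternately improving service curves and
output envelopes.

In this paper we prove the theorem of \cite{BL18}, including its
optimality statement, by a direct argument:
\begin{itemize}
\item Each flow is estimated separately. There is no ordering of the
flows, no feasibility condition, and no induction or iteration.
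\item No preliminary backlog bounds, output envelopes, or service curves
for other flows are needed.
\item There is no reduction to affine curves. Apart from left-continuity,
we use of concavity and convexity only that $\E_j(t)/t$ is nonincreasing
and $\C(t)/t$ is nondecreasing.
\end{itemize}
The idea is to move the start of the interval as far into the past as
possible without raising the average service per unit weight. A flow
that carries a backlog into the longer interval must have been served
faster than this average beforehand, and the earlier service offsets its
earlier arrivals. Extending a window to control the work carried into it
is a known device in multiprocessor scheduling, where it was used by Baker
\cite{Baker03}. Our measure of service per unit weight is a variant of
the virtual time of \cite{DKS89,ParGal93}. The interpretation of
Eq.~\eqref{eq:leftover} as a max-min fair share, and the scenario that
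attains it, are taken from \cite{BL18}, which builds on the all-greedy
regime of \cite{ParGal93}. We prove what we need of both.

Sec.~\ref{sec:main} contains the model and the theorem.
Sec.~\ref{sec:fair} rewrites Eq.~\eqref{eq:leftover} as a fair share.
The central estimate is derived in Sec.~\ref{sec:bound}, and
Sec.~\ref{sec:proof} completes the proof. Sec.~\ref{sec:concl} offers
brief conclusions.

%%%%%%%%
\section{Statement of the main result}
\label{sec:main}

We work in the model of \cite{BL18}. A \emph{process} is a real-valued,
nondecreasing, left-continuous function $X$ that vanishes for $t\le0$.
It may have jumps. We write $X(s,t):=X(t)-X(s)$.

A link with service process $C$ is shared by a finite set $\N$ of flows.
Flow $j$ has a weight $\phi_j>0$, an arrival process $A_j$, and a
departure process $D_j\le A_j$. Its backlog is $B_j:=A_j-D_j$. The flow
is \emph{backlogged} on an interval if $B_j>0$ throughout the interval,
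and the link is \emph{busy} on an interval if $\sum_{j\in\N}B_j>0$
throughout. A backlog is left-continuous and vanishes at time $0$. Hence,
for each $u\ge 0$, there is a last time in $[0,u]$ at which it vanishes.

\begin{definition}
\label{def:GPS}
The link operates as a \emph{GPS scheduler} if the following hold for all
$0\le s<t$.
\begin{enumerate}
\item[(a)] (Work conservation) $\sum_{j\in\N}D_j(s,t)\le C(s,t)$, with
equality if the link is busy on $(s,t)$.
\item[(b)] (Fairness) If flow $k$ is backlogged on $(s,t)$, then
$D_k(s,t)/\phi_k\ge D_j(s,t)/\phi_j$ for every $j\in\N$.
\end{enumerate}
\end{definition}

Envelopes and service curves are nondecreasing functions that vanish for
$t\le0$. We write $A_j\lesssim\E_j$ if $A_j(s,t)\le\E_j(t-s)$ for all
$0\le s\le t$, and $C\gtrsim\C$ if $C(s,t)\ge\C(t-s)$ for all
$0\le s\le t$. An envelope is either finite, or equal to $+\infty$ for
all $t>0$. In the second case we call the flow \emph{unconstrained}.
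A \emph{strict service curve} for flow $i$ is a curve $\S$ such that
$D_i(s,t)\ge\S(t-s)$ on every interval $(s,t)$ where flow $i$ is
backlogged.

\begin{theorem}[Leftover service curve \cite{BL18}]
\label{thm:leftover}
Consider a flow $i\in\N$ at a GPS scheduler. Suppose that $C\gtrsim\C$
with $\C$ convex, and that $A_j\lesssim\E_j$ with $\E_j$ concave for
every $j\ne i$. Then the function $\S_i$ in Eq.~\eqref{eq:leftover} is a
strict service curve for flow $i$. It is best possible: if $\S$ is a
strict service curve for flow $i$ in every scenario that meets these
hypotheses, then $\S\le\S_i$.
\end{theorem}

Since flow $i$ is unconstrained, we set $\E_i(t):=+\infty$ for $t>0$.
Concavity and convexity, together with $\E_j(0)=\C(0)=0$, imply that the
curves are left-continuous and that
\begin{align}
\label{eq:star}
\frac{\E_j(t)}{t}\ \text{is nonincreasing}\,,\qquad
\frac{\C(t)}{t}\ \text{is nondecreasing}\qquad (t>0)\,.
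\end{align}
Nothing else about their shape will be used.

%%%%%%%%
\section{Max-min fairness}
\label{sec:fair}

Put $f(t):=\S_i(t)/\phi_i$. The choice $M=\emptyset$ in
Eq.~\eqref{eq:leftover} shows that $f\ge0$. As observed in \cite{BL18},
$f(t)$ is the fair share per unit weight when the amount $\C(t)$ is
divided among the requests $\E_j(t)$. We record this in the following
form.

\begin{lemma}
\label{lem:fair}
For each $t>0$, the function
\begin{align*}
F_t(x):=\sum_{j\in\N}\min\bigl\{\E_j(t),\phi_jx\bigr\}\,,\qquad x\ge 0\,,
\end{align*}
is strictly increasing and satisfies $F_t(f(t))=\C(t)$.
\end{lemma}

\begin{proof}
All terms are nondecreasing in $x$, and the term for $j=i$ equals
$\phi_ix$. This gives the first claim. For the second, write
\begin{align*}
F_t(x)=\min_{M\subseteq\N\setminus\{i\}}
\Bigl\{\sum_{j\in M}\E_j(t)+x\sum_{j\notin M}\phi_j\Bigr\}\,.
\end{align*}
At $x=f(t)$, Eq.~\eqref{eq:leftover} says that the expression in braces
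is at least $\C(t)$ for every $M$, and equals $\C(t)$ for some $M$.
\end{proof}

%%%%%%%%
\section{A performance bound}
\label{sec:bound}

For $0\le s\le t$, let
\begin{align*}
V(s,t):=\max_{j\in\N}\frac{D_j(s,t)}{\phi_j}
\end{align*}
be the largest service per unit weight that a flow receives. The fairness
condition in Definition~\ref{def:GPS} then reads
\begin{align}
\label{eq:V-fair}
D_j(s,t)\le\phi_jV(s,t)\,,\quad
\text{with equality if flow $j$ is backlogged on $(s,t)$}\,.
\end{align}
Equality also holds when $s=t$. Since a maximum of sums is at most the
sum of the maxima,
\begin{align}
\label{eq:V-sub}
V(r,t)\le V(r,u)+V(u,t)\,,\qquad 0\le r\le u\le t\,.
\end{align}

\begin{lemma}[Busy intervals]
\label{lem:busy}
Under the hypotheses of Theorem~\ref{thm:leftover}, let the link be busy
on an interval $(s,t)$ of length $\tau>0$. Then
\begin{align}
\label{eq:busy}
\C(\tau)\le\sum_{j\in\N}\min\bigl\{\E_j(\tau),\phi_jV(s,t)\bigr\}\,.
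\end{align}
\end{lemma}

\begin{proof}
Introduce the average rates
\begin{align*}
R:=\frac{\C(\tau)}{\tau}\,,\qquad
\rho_j:=\frac{\E_j(\tau)}{\tau}\,,\qquad
v:=\frac{V(s,t)}{\tau}\,.
\end{align*}
By Eq.~\eqref{eq:star}, the first two remain valid bounds on longer
intervals:
\begin{align}
\label{eq:rates}
C(r,t)\ge R\,(t-r)\,,\qquad A_j(r,t)\le\rho_j(t-r)\,,\qquad 0\le r\le s\,.
\end{align}
Let $b$ be the last time in $[0,s]$ at which the total backlog vanishes,
so that the link is busy on $(b,t)$. The set
\begin{align*}
U:=\bigl\{u\in[b,s]\ \big\vert\ V(u,t)\le v\,(t-u)\bigr\}
\end{align*}
contains $s$. Let $u^*:=\inf U$. We claim that
\begin{align}
\label{eq:claim}
D_j(u,t)\le\min\{\rho_j,\phi_jv\}\,(t-u^*)
\qquad\text{for all $u\in U$ and $j\in\N$}\,.
\end{align}

If $\rho_j\ge\phi_jv$, this follows from
$D_j(u,t)\le\phi_jV(u,t)\le\phi_jv\,(t-u)$. So assume that
$\rho_j<\phi_jv$, and let $r$ be the last time in $[0,u]$ with $B_j(r)=0$.
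Then $r\in[b,s]$, since $B_j(b)=0$. We have $D_j(r,t)\le A_j(r,t)$ because
$B_j(r)=0$, and $D_j(r,u)=\phi_jV(r,u)$ by Eq.~\eqref{eq:V-fair}.
Subtracting and using Eq.~\eqref{eq:rates} gives
\begin{align}
\label{eq:oneflow}
D_j(u,t)\le\rho_j(t-r)-\phi_jV(r,u)\,.
\end{align}
If $r\in U$, then $r\ge u^*$, and we obtain Eq.~\eqref{eq:claim} by
dropping the last term. If $r\notin U$, then by Eq.~\eqref{eq:V-sub},
\begin{align*}
V(r,u)\ge V(r,t)-V(u,t)>v\,(t-r)-v\,(t-u)=v\,(u-r)\,.
\end{align*}
Hence $\phi_jV(r,u)\ge\rho_j(u-r)$, and Eq.~\eqref{eq:oneflow} yields
$D_j(u,t)\le\rho_j(t-u)\le\rho_j(t-u^*)$. This proves the claim.

For $u\in U$ the link is busy on $(u,t)$. By Eq.~\eqref{eq:rates}, work
conservation, and Eq.~\eqref{eq:claim},
\begin{align}
\label{eq:sum}
R\,(t-u)\le\sum_{j\in\N}D_j(u,t)
\le(t-u^*)\sum_{j\in\N}\min\{\rho_j,\phi_jv\}\,.
\end{align}
Take the supremum over $u\in U$ and multiply by $\tau/(t-u^*)$ to obtain
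Eq.~\eqref{eq:busy}.
\end{proof}

%%%%%%%%
\section{The leftover service curve}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:leftover}]
Let flow $i$ be backlogged on an interval $(s,t)$ of length $\tau>0$.
Then the link is busy there, and Lemmas~\ref{lem:fair}
and~\ref{lem:busy} give
\begin{align*}
F_\tau\bigl(f(\tau)\bigr)=\C(\tau)\le F_\tau\bigl(V(s,t)\bigr)\,.
\end{align*}
As $F_\tau$ is strictly increasing, $V(s,t)\ge f(\tau)$. By
Eq.~\eqref{eq:V-fair},
\begin{align*}
D_i(s,t)=\phi_iV(s,t)\ge\phi_if(\tau)=\S_i(\tau)\,.
\end{align*}
Lemma~\ref{lem:greedy} below provides a scenario in which flow $i$ is
backlogged on $(0,\infty)$ and has departure process $\S_i$. In
particular, $\S_i$ is nondecreasing, and hence a strict service curve.
Any strict service curve $\S$ that holds in this scenario satisfies
$\S(t)\le D_i(0,t)=\S_i(t)$ for all $t>0$.
\end{proof}

\begin{lemma}[The greedy/lazy scenario]
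\label{lem:greedy}
Let $\C$ and $\E_j$ be as in Theorem~\ref{thm:leftover}. For $t>0$, set
\begin{align*}
C(t):=\C(t)\,,\qquad
D_j(t):=\min\bigl\{\E_j(t),\phi_jf(t)\bigr\}\,.
\end{align*}
Let $A_j(t):=\C(t)+1$ if flow $j$ is unconstrained, and $A_j(t):=\E_j(t)$
otherwise. Extended by zero to $t\le0$, these are processes that satisfy
Definition~\ref{def:GPS}, with $A_j\lesssim\E_j$ and $C\gtrsim\C$.
Moreover, $D_i=\S_i$, and flow $i$ is backlogged on $(0,\infty)$.
\end{lemma}

\begin{proof}
Denote the unused part of the share of flow $j$ by
\begin{align*}
G_j:=\phi_jf-D_j=\max\{\phi_jf-\E_j,0\}\,.
\end{align*}
By Eqs.~\eqref{eq:leftover} and~\eqref{eq:star}, the ratio $f(t)/t$ is
nonnegative and nondecreasing, and so is $G_j(t)/t$. Therefore $f$,
$G_j$, and $D_j$ are nondecreasing. All functions involved inherit
left-continuity from $\C$ and the envelopes, so they are processes.

For a finite envelope and $0<s<t$, Eq.~\eqref{eq:star} gives
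\begin{align*}
\E_j(s)+\E_j(t-s)\ge\frac st\,\E_j(t)+\frac{t-s}t\,\E_j(t)=\E_j(t)\,,
\end{align*}
and the reverse inequality holds for $\C$. Thus $A_j\lesssim\E_j$ and
$C\gtrsim\C$.

By Lemma~\ref{lem:fair}, $\sum_{j\in\N}D_j=C$, which implies work
conservation. It also shows that $D_j\le\C<A_j$ on $(0,\infty)$ for every
unconstrained flow. This includes flow $i$, for which
$D_i=\phi_if=\S_i$. For the other flows, $D_j\le\E_j=A_j$.

It remains to check fairness. For every $j\in\N$ and $0\le s<t$,
\begin{align}
\label{eq:greedy-fair}
\frac{D_j(s,t)}{\phi_j}=f(s,t)-\frac{G_j(s,t)}{\phi_j}\le f(s,t)\,.
\end{align}
If flow $k$ is backlogged on $(s,t)$, then $D_k<A_k\le\E_k$ there, so
$G_k$ vanishes on $(s,t)$. By left-continuity $G_k(t)=0$, and hence
$G_k(s,t)=0$. Flow $k$ thus attains equality in
Eq.~\eqref{eq:greedy-fair}, which proves condition~(b).
\end{proof}

\smallskip\noindent{\bf Remark.}
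The proofs apply without change under two weaker assumptions.
First, concavity and convexity may be replaced by left-continuity and
Eq.~\eqref{eq:star}. Envelopes with this property are called star-shaped
\cite{Book-LeBoudec}. An example that is not concave is
$\E_j(t)=\max\{\sigma,\rho t\}$ for $t>0$, with $\sigma,\rho>0$.
Second, the service process enters Lemma~\ref{lem:busy} only through the
first inequality in Eq.~\eqref{eq:sum}. In place of work conservation and
$C\gtrsim\C$, it is therefore enough that
$\sum_{j\in\N}D_j(s,t)\ge\C(t-s)$ whenever the link is busy on $(s,t)$.

%%%%%%%%
\section{Conclusions}
\label{sec:concl}

We have given a direct proof that the leftover service curve of Burchard
and Liebeherr is valid and best possible for a GPS scheduler with concave
arrival envelopes and a convex lower bound on the capacity. The
interaction between the flows, which was handled in \cite{BL18} by an
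induction over feasible subsets, is absorbed into the choice of a time
interval. After that choice, the service guarantee follows by adding up
one inequality for each flow. The proof also identifies the role of
concavity and convexity in the guarantee: they ensure that bounds on
average rates remain valid when an interval is made longer.

\end{document}
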